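# On Large Arrays, the ℓ⁴ Beamspace Objective Has Spurious Local Maxima in Two Dimensions and Is Not Maximized by the DFT in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Millimeter-wave channels consist of few propagation paths, and the discrete Fourier transform (DFT) is the standard way to expose this sparsity. Taner and Studer proposed to learn a unitary transform by $\ell^4$-norm maximization instead, and showed that the DFT passes local optimality tests for uniform linear arrays. For one path with uniformly distributed spatial frequency, global optimality follows from later work. We study the same single-path model on $d$-dimensional arrays with $N^d$ elements. For $d\ge3$ and $N\ge259$, an explicit transform beats the DFT: it merges two opposite corners and applies one fast Fourier transform of length $N^d-1$. The best possible gain is below $(81/80)^d$, but it grows exponentially in $d$ for every $N\ge3$, although the DFT passes the local tests in all dimensions. For $d=2$ and sufficiently large $N$, our transform is slightly worse than the DFT, yet it is a strict local maximum up to symmetries. For $2\le d\le10$ and large $N$, the matching, stretching, and projection algorithm with random initialization misses the global maximum with positive probability.

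## I. Introduction

Beamspace processing reduces the cost of multi-antenna receivers at millimeter-wave frequencies. A unitary transform concentrates each channel vector in a few entries without changing white noise, and the receiver then works with those entries only. The usual choice is the DFT, applied along every axis of the data. There are often several axes: two for a planar array, and one more each for subcarriers, time slots, or a linear array at the user.

Taner and Studer [1] asked whether a learned transform can do better. Following Zhai et al. [2], they measure sparsity by the expected fourth power of the $\ell^4$-norm. They maximize it by matching, stretching, and projection (MSP) or by coordinate ascent (CA). For a uniform linear array and one uniformly distributed path, they prove that the DFT is a fixed point of MSP and passes a second-derivative test for CA. Their experiments also cover planar and tiled arrays.

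One could hope to strengthen these results in two ways: by proving that the DFT is globally optimal for every ideal rectangular array, and by proving that local optimization finds the optimum. We show that both statements are false. One construction supplies both counterexamples.

### A. Contributions

Our results concern ideal arrays with $N^d$ elements and one path with uniformly distributed spatial frequency.

- We construct a *notched transform*, which needs one butterfly and one fast Fourier transform (FFT). It beats the DFT for $d\ge3$ and $N\ge259$, and for much smaller $N$ when $d\ge4$. A variant has a relative gain that stays positive as $N\to\infty$.
- We bound the ratio between the optimum and the value of the DFT from both sides. It lies between $(1+\frac35\epsilon_N)^d/(6d^2)$ and $(1+\epsilon_N)^d$, where $\epsilon_N$ is explicit and $0<\epsilon_N<1/80$ for $N\ge3$.
- We prove that local analysis does not reveal this gain. For $N\ge3$, the DFT passes both tests of [1] in every dimension. For $d\le10$, it is a local maximum on the whole unitary group.
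- We prove that, for sufficiently large square planar arrays, the notched transform is a nonglobal local maximum that traps MSP.

The gains are very small in the dimensions used in practice. They limit the theorems that can hold, and are not a reason to replace the DFT in a receiver.

### B. Relevant Prior Art

For $d=1$, the problem of [1] is equivalent to minimizing the expected aperiodic sidelobe energy of a unitary modulation. Liu et al. [3] proved local optimality of the DFT in that setting and conjectured global optimality. Xiong et al. [4] proved the conjecture, which also settles the single-path question left open in [1]. Li and Yuan [5] then proved a sharp inequality for individual basis vectors, and our upper bound uses it. Theorem 1 shows that this one-dimensional optimality does not extend to three dimensions.

The entrywise $\ell^4$-norm on the orthogonal group has no spurious local maxima; see [6] and its references. Theorem 4 shows that the planar beamspace objective behaves differently.

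Our construction is suggested by Stein's theorem that a cube with a box removed from one corner tiles space by a lattice [7], for which Kolountzakis gave a Fourier-analytic proof [8]. Removing a corner improves on the DFT to first order only when $d\ge5$. To reach $d=3$, we share the weight between two corners, as a root-Nyquist pulse does between aliased frequencies.

That nonconstant weights can improve on the full cube in additive energy inequalities is known from de Dios Pont et al. [9] and Shao [10]. Those results concern one set or function, whereas we need an orthonormal basis. We obtain one from the polar factor of a random matrix, a device also used in [11]. Tensorization by Minkowski's inequality [12] and the monotonicity of MSP [13] are standard.

### C. Notation

Vectors and matrices are bold, and $j^2=-1$. We write $(\cdot)^*$, $(\cdot)^{\mathrm T}$, and $(\cdot)^{\mathrm H}$ for conjugation, transposition, and conjugate transposition. The product $\circ$ and the modulus $|\cdot|$ act entrywise. The unitary DFT matrix of length $N$ is $\mathbf F_N$, the unitary group is $U(B)$, the all-ones vector is $\mathbf 1$, and $\mathbf e_a$ is a standard basis vector.

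### D. Paper Outline

Section II sets up the model. Section III constructs transforms that beat the DFT and bounds their gain. Section IV studies local maxima, and Section V concludes. The appendices contain the proofs.

## II. System Model

### A. Channel Model

The array is the set $\mathcal S=\prod_{i=1}^d\{0,\dots,N_i-1\}$ with $N_i\ge2$. It has $B=\prod_iN_i$ elements, and is *cubic* if all $N_i$ equal $N$. We write $\bar a=(N_1-1,\dots,N_d-1)-a$ for the element opposite to $a$. We order the elements by the raster index

$$\iota(a)=a_1+N_1a_2+N_1N_2a_3+\cdots\in\{0,\dots,B-1\}.$$

The steering vector $\mathbf s(\omega)$ has entries $e^{j\omega\cdot a}$, $a\in\mathcal S$. The channel vector is

$$\mathbf y=\mathbf s(\Omega),\qquad \Omega\text{ uniform on }[0,2\pi)^d. \tag{1}$$

For $d=1$, this is the line-of-sight model of [1].

### B. Problem Setup

The learning problem is to maximize $\hat g(\mathbf A)=\mathbb E\|\mathbf A\mathbf y\|_4^4$ over $\mathbf A\in U(B)$. If $\mathbf A$ has rows $\mathbf p_k^{\mathrm T}$, then $\hat g(\mathbf A)=\sum_k\Phi(\mathbf p_k)$, where

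$$\Phi(\mathbf p)=\mathbb E|\mathbf p^{\mathrm T}\mathbf y|^4=\sum_{a+b=a'+b'}p_ap_bp_{a'}^*p_{b'}^*. \tag{2}$$

The function $\Phi$ is convex, and $\Phi(\mathbf p\circ\mathbf s(\omega))=\Phi(\mathbf p)\le\Phi(|\mathbf p|)$.

Let $r(a)$ count the triples $(b,a',b')\in\mathcal S^3$ with $a+b=a'+b'$. Put $r_0=r(0)$ and $E=\sum_ar(a)=\Phi(\mathbf 1)$.

**Lemma 1.** *We have $r(a)=\prod_ir_{N_i}(a_i)$ and $E=\prod_iE_{N_i}$, where*

$$r_N(a)=\frac{N(N+1)}2+a(N-1-a),\qquad E_N=\frac{N(2N^2+1)}3.$$

*The function $\rho_N=Nr_N/E_N$ takes values in $[3/4,9/8]$. Under the uniform distribution on $\{0,\dots,N-1\}$, it has mean one and variance*

$$\epsilon_N=\frac{(N^2-1)(N^2-4)}{20(2N^2+1)^2}<\frac1{80}.$$

Appendix A-A contains the proof.

Let $\mathcal F$ be the set of unitary matrices whose rows are multiples of steering vectors. It contains the multidimensional DFT $\mathbf F=\mathbf F_{N_d}\otimes\cdots\otimes\mathbf F_{N_1}$. It also contains $\mathbf F_B$, because $\iota$ is linear. Every member has the value $\hat g(\mathbf F)=E/B$. For cubic arrays, we define the *learning gain*

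$$G_{N,d}=\max_{\mathbf A\in U(B)}\hat g(\mathbf A)/\hat g(\mathbf F).$$

**Remark 1.** Consider independent paths of the form (1), whose gains $c_l$ have fixed magnitudes and independent uniform phases. With $m_p=\sum_l|c_l|^p$, the objective on $U(B)$ becomes $m_4\hat g+2B(m_2^2-m_4)$. Its local and global maximizers are therefore those of $\hat g$.

**Remark 2.** Place the elements of a cubic array on a line, at positions $\sum_ia_iP^{i-1}$ for an integer $P\ge2N-1$. Adding two positions produces no carries, so (2) is unchanged. Our results thus also apply to these tiled linear arrays. For $d=2$, they are semi-uniform arrays as in [1], with wide gaps.

## III. Suboptimality of the DFT

### A. The Notched Transform

By Lemma 1, corner elements contribute least to a beam. We therefore let two opposite corners share one input of the FFT.

> **Notched transform $\mathbf T$.** Let $n=B-1$, and list the input in raster order as $y_0,\dots,y_n$. Apply $\mathbf F_n$ to
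> $$\big((y_0+y_n)/\sqrt2,\ y_1,\ \dots,\ y_{n-1}\big),$$
> and append $(y_0-y_n)/\sqrt2$.

This map is unitary. Define the *notch window* $\mathbf w$ by $w_a=1/\sqrt2$ at the two merged corners and $w_a=1$ elsewhere. The rows of $\mathbf T$ are

$$[\mathbf p_k]_a=\frac{w_a}{\sqrt n}e^{-2\pi jk\iota(a)/n}\quad(0\le k<n),\qquad \mathbf p_n=\frac{\mathbf e_0-\mathbf e_n}{\sqrt2}. \tag{3}$$

Set

$$\theta=8-4\sqrt2=2.3431\ldots,\qquad \eta(N)=\frac{2(2N^2+1)}{3N(N+1)}.$$

**Theorem 1.** *Under the model (1), the following hold.*

*(i) For every array,*

$$\hat g(\mathbf T)-\hat g(\mathbf F)=\frac{r_0}{B-1}\Big(\prod_{i=1}^d\eta(N_i)-\theta\Big)+\delta, \tag{4}$$

*where $\delta$ lies between $3/2$ and an absolute constant. In particular, the DFT is not a global maximizer if $\prod_i\eta(N_i)\ge\theta$.*

*(ii) For every fixed $d\ge3$, we have $\liminf_{N\to\infty}G_{N,d}>1$.*

We prove this in Appendix B-A. The function $\eta$ increases to $4/3$, and

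$$(4/3)^2<8-4\sqrt2<(4/3)^3,$$

where the second inequality reduces to $38^2<2\cdot27^2$. This is why the construction starts to win in dimension three. For cubic arrays, the condition in (i) holds for the following sizes and all larger ones.

| $d$ | 3 | 4 | 5 | 6 | 16 |
|---|---|---|---|---|---|
| $N$ | 259 | 13 | 8 | 6 | 3 |

It also holds for an $8\times8$ planar array observed on 64 subcarriers in 64 time slots, since $\eta(8)^2\eta(64)^2>2.45$.

### B. How Much Can Learning Gain?

The relative gain of $\mathbf T$ is $O(1/B)$, and the constant obtained in Theorem 1(ii) is tiny. The next result bounds the gain of every transform.

**Theorem 2.** *Under the model (1), for all $N\ge2$ and $d\ge1$,*

$$\frac{(1+\frac35\epsilon_N)^d}{6d^2}\le G_{N,d}\le(1+\epsilon_N)^d.$$

Appendix B-B contains the proof. Learning therefore gains less than 2.6% for $d=2$ and less than 3.8% for $d=3$. For fixed $N\ge3$ and $d\to\infty$, however, the DFT loses a factor that is a positive power of $B$. No approximation guarantee for the DFT can hold uniformly in the dimension.

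## IV. Local Maxima and Learning

### A. Traps for the MSP Algorithm

One MSP iteration [1, Alg. 1.1] replaces $\mathbf A$ by a unitary polar factor of

$$\nabla\hat g(\mathbf A)=2\,\mathbb E\big[(|\mathbf A\mathbf y|^{2}\circ\mathbf A\mathbf y)\,\mathbf y^{\mathrm H}\big].$$

We call a nonempty compact set $\mathcal O\subset U(B)$ a *trap* if it has two properties:

- (a) The objective equals a constant $g_0$ on $\mathcal O$, and is strictly smaller at all other points of some neighborhood of $\mathcal O$.
- (b) The matrix $\mathbf A^{\mathrm H}\nabla\hat g(\mathbf A)$ is Hermitian positive definite for all $\mathbf A\in\mathcal O$.

**Lemma 2.** *Every point of a trap is a fixed point of MSP. The trap has an open neighborhood from which no MSP iterate ever exceeds the value $g_0$.*

See Appendix C-A for the proof.

### B. Discrete Fourier Transform

A matrix passes the *CA test* of [1, Lemma 11] if, along the real Givens rotation of each pair of rows, $\hat g$ has zero first derivative and negative second derivative.

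**Theorem 3.** *Consider a cubic array under the model (1).*

*(i) For $N\ge3$ and every $d$, the matrix $\mathbf F$ is a fixed point of MSP and passes the CA test.*

*(ii) For $N\ge2$ and $d\le10$, the set $\mathcal F$ is a trap.*

The proof is in Appendix C-C. Together with Theorem 2, part (i) shows that the two tests of [1] do not certify any fixed fraction of the optimum. Together with Theorem 1, part (ii) shows that the DFT is itself a spurious local maximum for $3\le d\le10$ and $N\ge259$.

### C. Notched Transform

The objective is invariant under phase shifts of the rows and a common frequency shift. The orbit of $\mathbf T$ under these symmetries is

$$\mathcal T=\{\mathbf D\,\mathbf T\operatorname{diag}(\mathbf s(\omega)):\ \mathbf D\text{ diagonal unitary},\ \omega\in\mathbb R^d\}.$$

**Theorem 4.** *Consider a cubic array under the model (1), with $2\le d\le10$ and $N$ sufficiently large. Then $\mathcal T$ is a trap. For $d=2$, its points are not global maximizers, because*

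$$\hat g(\mathbf F)-\hat g(\mathbf T)=\Big(\frac{14}9-\sqrt2+o(1)\Big)B>0.$$

We prove this in Appendix C-D. The delicate perturbations mix the last row of $\mathbf T$ with antennas close to the merged corners. For these, the leading terms of our Hessian estimate cancel. The next term has a favorable sign and relative size $1/N$, while the errors have relative size $1/B$. The argument therefore needs $d\ge2$.

**Corollary 1.** *Consider a cubic array under the model (1). Let $d=2$ and $N$ be sufficiently large, or let $3\le d\le10$ and $N\ge259$. If $\mathbf A_0$ is Haar distributed, then with positive probability the MSP iterates satisfy $\sup_t\hat g(\mathbf A_t)<\max_{U(B)}\hat g$.*

This follows from Lemma 2, applied to $\mathcal T$ for $d=2$ and to $\mathcal F$ otherwise, because nonempty open sets have positive Haar measure.

**Remark 3.** We do not estimate this probability or the smallest $N$ for which Theorem 4 holds. On global optimality of the DFT for $d=2$, we claim only the bound in Theorem 2.

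## V. Conclusions

We have identified two limits of $\ell^4$-norm beamspace learning in the ideal single-path model. First, the DFT is not globally optimal for large arrays with three or more axes. For fixed side length $N\ge3$, its loss grows exponentially with the number of axes. Second, large square planar arrays already have spurious local maxima, so MSP does not converge to the optimum almost surely. The DFT nevertheless stays within 3.8% of the optimum on cubic arrays with at most three axes. We have not identified the optimal transform in three dimensions.

## Appendix A: Proofs of Section II

### A. Proof of Lemma 1

The equation $a+b=a'+b'$ separates by coordinates. In one dimension, a given $a'$ admits $N-|a-a'|$ pairs $(b,b')$. Summing over $a'$ gives $r_N$, and summing over $a$ gives $E_N$. The range of $\rho_N$ follows from $N(N+1)/2\le r_N\le(3N^2+1)/4$.

With $x=a-(N-1)/2$, the function $r_N$ is a constant minus $x^2$. The means of $x^2$ and $x^4$ are $(N^2-1)/12$ and $(N^2-1)(3N^2-7)/240$. Hence $r_N$ has variance $(N^2-1)(N^2-4)/180$, which gives $\epsilon_N$. ∎

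### B. Supporting Identities

Write $P=\mathbf p^{\mathrm T}\mathbf y$ and $V=\mathbf v^{\mathrm T}\mathbf y$. Expanding $|P+V|^4$ gives

$$\Phi(\mathbf p+\mathbf v)=\Phi(\mathbf p)+4\Re\{\mathbf v^{\mathrm H}\Psi(\mathbf p)\}+Q_{\mathbf p}(\mathbf v)+O(\|\mathbf v\|^3), \tag{5}$$

where

$$[\Psi(\mathbf p)]_a=\sum_{b,a',b':\,a+b=a'+b'}p_b^*p_{a'}p_{b'},\qquad Q_{\mathbf p}(\mathbf v)=\mathbb E\big[4|PV|^2+2\Re\{(P^*V)^2\}\big].$$

We have $0\le Q_{\mathbf p}(\mathbf v)\le6\,\mathbb E|PV|^2$, $\Psi(\mathbf 1)=r$, and $\Psi(\mathbf p\circ\mathbf s(\omega))=\Psi(\mathbf p)\circ\mathbf s(\omega)$. Hölder's inequality gives

$$|\mathbf v^{\mathrm H}\Psi(\mathbf p)|=\big|\mathbb E[|P|^2PV^*]\big|\le\Phi(\mathbf p)^{3/4}\Phi(\mathbf v)^{1/4}. \tag{6}$$

Suppose that the rows of $\mathbf A\in U(B)$ satisfy

$$\Psi(\mathbf p_k)=\boldsymbol\Lambda\mathbf p_k\ \text{ for all }k,\qquad\boldsymbol\Lambda\text{ Hermitian positive definite}. \tag{7}$$

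Then $\nabla\hat g(\mathbf A)=2\mathbf A\boldsymbol\Lambda^{\mathrm T}$. Thus $\mathbf A$ is a fixed point of MSP and has property (b).

Now replace each $\mathbf p_k$ by $e^{t\mathbf X}\mathbf p_k$, with $\mathbf X$ skew-Hermitian. By (5), the coefficient of $t$ in $\hat g$ is $4\Re\operatorname{tr}(\mathbf X^{\mathrm H}\boldsymbol\Lambda)=0$. The coefficient of $t^2$ is

$$\mathcal H(\mathbf X)=\sum_k\Big(Q_{\mathbf p_k}(\mathbf X\mathbf p_k)-2(\mathbf X\mathbf p_k)^{\mathrm H}\boldsymbol\Lambda\mathbf X\mathbf p_k\Big). \tag{8}$$

## Appendix B: Proofs of Section III

### A. Proof of Theorem 1

(i) Since $\iota$ is linear, the first $n$ rows in (3) are modulations of $\mathbf w/\sqrt n$. Also $\Phi(\mathbf p_n)=3/2$. Hence $\hat g(\mathbf T)=\Phi(\mathbf w)/n+3/2$.

The vector $\mathbf w-\mathbf 1$ equals $-(1-1/\sqrt2)$ at two elements, and $r=r_0$ at both. Expanding (2) around $\mathbf 1$ gives

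$$\Phi(\mathbf w)=E-\theta r_0+R.$$

Convexity gives $R\ge0$. Every term of $R$ has at least two indices at the merged corners, so $R=O(B)$. Finally,

$$\frac{E-\theta r_0}{B-1}-\frac EB=\frac{E/B-\theta r_0}{B-1},\qquad \frac E{Br_0}=\prod_i\eta(N_i).$$

This proves (4).

(ii) Since $\theta(3/4)^d<1$, we can fix an integer $N_0\ge2$ such that $t=1/N_0$ satisfies $\theta(\frac34+\frac32t)^d<1$. Let $m=\lfloor N/N_0\rfloor$, and use the cubic subarray of side $N'=mN_0$.

Write its elements as $a=mb+c$, with $b\in\{0,\dots,N_0-1\}^d$ and $c\in\{0,\dots,m-1\}^d$. Put $w_a=1/\sqrt2$ if $b=0$ or $b=(N_0-1,\dots,N_0-1)$, and $w_a=1$ otherwise. Define the lattice

$$\mathcal L=\Big\{b\in\mathbb Z^d:\ \sum_ib_iN_0^{i-1}\equiv0\pmod{N_0^d-1}\Big\}.$$

The group $\mathbb Z^d/m\mathcal L$ has $n'=N'^d(1-t^d)$ classes. Each class contains either one element of the subarray with weight $1$, or two with weight $1/\sqrt2$. Consequently the vectors $(w_a\psi(a)/\sqrt{n'})_a$, where $\psi$ ranges over the characters of this group, are orthonormal.

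These vectors are modulations of $\mathbf w/\sqrt{n'}$. Any unitary matrix having them among its rows thus has objective at least $\Phi(\mathbf w)/n'$.

On the two corner blocks, the function $r$ of the subarray is at most $N'^{2d}(\frac12+t+o(1))^d$. By convexity,

$$\Phi(\mathbf w)\ge N'^{3d}\Big((2/3)^d-\theta t^d(\tfrac12+t)^d-o(1)\Big).$$

Since $N'/N\to1$, we obtain

$$\liminf_{N\to\infty}G_{N,d}\ge\frac{1-\theta t^d(\frac34+\frac32t)^d}{1-t^d}>1.\qquad∎$$

### B. Proof of Theorem 2

*Upper bound.* For $d=1$, $\Phi(\mathbf p)$ equals $\|\mathbf p\|_2^4$ plus twice the energy of the aperiodic autocorrelation at positive lags. Proposition 1 of [5], with unit lag weights, therefore states that for all $N\ge2$ and $\mathbf p\in\mathbb C^N$,

$$\Phi(\mathbf p)\le\|\mathbf p\|_2^2\sum_a\Big(\frac{2r_N(a)}N-\frac{E_N}{N^2}\Big)|p_a|^2.$$

With $x=\|\mathbf p\|_2^2/N$ and $Y=\sum_ar_N(a)|p_a|^2$, the right side is $2xY-E_Nx^2\le Y^2/E_N$. Hence, for $d=1$,

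$$\Phi(\mathbf p)^{1/2}\le E^{-1/2}\sum_ar(a)|p_a|^2. \tag{9}$$

For general $d$, write $P=\sum_{a_1}e^{j\Omega_1a_1}P_{a_1}$, where $P_{a_1}$ does not depend on $\Omega_1$. Apply (9) in $\Omega_1$, and then Minkowski's inequality in the other variables:

$$\|P\|_{L^4}^2\le E_N^{-1/2}\Big\|\sum_{a_1}r_N(a_1)|P_{a_1}|^2\Big\|_{L^2}\le E_N^{-1/2}\sum_{a_1}r_N(a_1)\|P_{a_1}\|_{L^4}^2.$$

By induction, (9) holds for all $d$. For a unit vector, Jensen's inequality then gives $\Phi(\mathbf p)\le E^{-1}\sum_ar(a)^2|p_a|^2$. Summing over the rows of a unitary matrix yields

$$\hat g(\mathbf A)\le E^{-1}\sum_ar(a)^2=(1+\epsilon_N)^dE/B.$$

*Lower bound.* Let $\mathcal V\subset\mathcal S$ have $m\ge1$ elements. Draw independent uniform frequencies $\omega_1,\dots,\omega_m$, and form the $m\times m$ matrix $Z_{a,k}=e^{j\omega_k\cdot a}$, $a\in\mathcal V$. Write $\mathbf Z=\sqrt m\,\mathbf H^{1/2}\mathbf U$, where $\mathbf H=\mathbf Z\mathbf Z^{\mathrm H}/m$ and $\mathbf U$ is unitary with columns $\mathbf u_k$.

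We have $H_{a,a}=1$ and $\mathbb E[\mathbf H^2]_{a,a}=1+(m-1)/m\le2$. Hölder's inequality for the expected spectral measure of $\mathbf H$ at $\mathbf e_a$ gives

$$1\le\big(\mathbb E[\mathbf H^{1/2}]_{a,a}\big)^{2/3}\,2^{1/3}.$$

Thus $\mathbb E[\mathbf H^{1/2}]_{a,a}\ge1/\sqrt2$, and some choice of frequencies satisfies

$$\sum_k\mathbf u_k^{\mathrm H}\Psi(\mathbf s(\omega_k))=\sqrt m\sum_{a\in\mathcal V}r(a)[\mathbf H^{1/2}]_{a,a}\ge\sqrt{m/2}\sum_{a\in\mathcal V}r(a).$$

Here $\mathbf u_k$ is extended by zero outside $\mathcal V$. By (6) and the power mean inequality,

$$\sum_k\Phi(\mathbf u_k)\ge\frac{\big(\sum_{\mathcal V}r\big)^4}{4mE^3}. \tag{10}$$

By Lemma 1, we can partition $\mathcal S$ into at most $d$ sets, on each of which $r$ varies by a factor of at most $3/2$. On such a set,

$$\Big(\sum_{\mathcal V}r^{4/3}\Big)^3\le\max_{\mathcal V}r\cdot\Big(\sum_{\mathcal V}r\Big)^3\le\frac3{2m}\Big(\sum_{\mathcal V}r\Big)^4.$$

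The bases from (10) together form a unitary matrix. A second use of the power mean inequality shows that its objective is at least

$$\frac{\big(\sum_{\mathcal S}r^{4/3}\big)^3}{6d^2E^3}=\frac EB\cdot\frac1{6d^2}\Big(\frac1N\sum_a\rho_N(a)^{4/3}\Big)^{3d}.$$

On $[3/4,9/8]$, Taylor's theorem gives $x^{4/3}\ge1+\frac43(x-1)+\frac15(x-1)^2$. The average above is therefore at least $1+\epsilon_N/5$, and its cube is at least $1+\frac35\epsilon_N$. ∎

## Appendix C: Proofs of Section IV

### A. Proof of Lemma 2

The polar factor maximizes the linearization of the convex function $\hat g$ over $U(B)$. Hence MSP never decreases $\hat g$. By (b), the MSP map fixes $\mathcal O$ pointwise, and it is single-valued and continuous near $\mathcal O$.

Choose a compact neighborhood $\mathcal N$ as in (a). Choose an open neighborhood $\mathcal N'\subset\mathcal N$ of $\mathcal O$ that is mapped into $\mathcal N$. By compactness, there is $\delta>0$ with $\hat g\le g_0-\delta$ on $\mathcal N\setminus\mathcal N'$. The set $\{\mathbf A\in\mathcal N:\hat g(\mathbf A)>g_0-\delta\}$ lies in $\mathcal N'$. It is therefore open and mapped into itself, and $\hat g\le g_0$ on it. ∎

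### B. Supporting Lemma for Theorems 3 and 4

Let the array be cubic with $d\le10$, and let $\mathbf w$ be either $\mathbf 1$ or the notch window. Put $\lambda_a=[\Psi(\mathbf w)]_a/w_a$, so that $\lambda_{\bar a}=\lambda_a$. At most $6B$ of the triples counted by $r(a)$ involve a merged corner, and $2^{-d}B^2\le r(a)\le B^2$. Hence

$$\lambda_a=\frac{r(a)}{w_a}\big(1+O(1/B)\big). \tag{11}$$

For $\boldsymbol\xi\in\mathbb C^{\mathcal S}$, define

$$\|\boldsymbol\xi\|_w^2=\sum_a\lambda_aw_a^2|\xi_a|^2,\qquad K(\boldsymbol\xi)=\tfrac12Q_{\mathbf w}(\mathbf w\circ\boldsymbol\xi),\qquad D(\boldsymbol\xi)=\|\boldsymbol\xi\|_w^2-K(\boldsymbol\xi).$$

In this subsection, orthogonality refers to the real inner product of $\|\cdot\|_w$. Call $\boldsymbol\zeta$ *admissible* if $\sum_aw_a^2\Re\zeta_a=0$ and $\Im\boldsymbol\zeta$ is orthogonal to all real affine functions of $a$.

**Lemma 3.** *Let $\mathbf w=\mathbf 1$ and $N\ge2$, or let $\mathbf w$ be the notch window and $N$ be sufficiently large.*

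*(i) $D(\boldsymbol\xi+j\boldsymbol\ell)=D(\boldsymbol\xi)$ for all $\boldsymbol\xi$ and all real affine $\boldsymbol\ell$.*

*(ii) $K(\boldsymbol\zeta)\le0.98\|\boldsymbol\zeta\|_w^2$ for all admissible $\boldsymbol\zeta$.*

*(iii) Let $\boldsymbol\zeta'$ and $\boldsymbol\zeta''$ be the restrictions of an admissible $\boldsymbol\zeta$ to a set $\mathcal C\subset\mathcal S$ and to its complement. Then, with an absolute constant $C$,*

$$D(\boldsymbol\zeta)\ge\big(1-C|\mathcal C|/B\big)\|\boldsymbol\zeta'\|_w^2+\tfrac1{100}\|\boldsymbol\zeta''\|_w^2.$$

*Proof.* Define $[\mathbf J\boldsymbol\xi]_a=\xi_{\bar a}$ and

$$[\mathbf M\boldsymbol\xi]_a=\frac1{\lambda_aw_a}\sum_{b,a',b':\,a+b=a'+b'}w_bw_{a'}w_{b'}\,\xi_{a'}.$$

The matrix $\mathbf M$ is stochastic and self-adjoint, and it commutes with $\mathbf J$. Its quadratic form is $\mathbb E|PV|^2$ for $\mathbf p=\mathbf w$ and $\mathbf v=\mathbf w\circ\boldsymbol\xi$. Its eigenvalues thus lie in $[0,1]$.

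The equation $a+b=a'+b'$ is equivalent to $a+\bar b'=\bar b+a'$. Replacing $\xi_{a'}$ by $\xi_b$ in the sum therefore gives $\mathbf M\mathbf J\boldsymbol\xi$. For real $\boldsymbol\alpha,\boldsymbol\beta$, it follows that

$$K(\boldsymbol\alpha+j\boldsymbol\beta)=\langle\boldsymbol\alpha,\mathbf M(2\mathbf I+\mathbf J)\boldsymbol\alpha\rangle_w+\langle\boldsymbol\beta,\mathbf M(2\mathbf I-\mathbf J)\boldsymbol\beta\rangle_w. \tag{12}$$

In particular, $0\le K\le3\|\cdot\|_w^2$.

(i) An affine function satisfies $\ell_a=\ell_{a'}+\ell_{b'}-\ell_b$ in every term of the sum. Averaging gives $\mathbf M(2\mathbf I-\mathbf J)\boldsymbol\ell=\boldsymbol\ell$, which proves (i). It also shows that $\mathbf M$ has eigenvalue $1/3$ on the $d$-dimensional space of affine functions with $\mathbf J\boldsymbol\ell=-\boldsymbol\ell$.

(ii) We first show that $\mathbf M\le\frac15\mathbf I$ on the orthogonal complement of the affine functions.

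Let $\mathbf w=\mathbf 1$ and $d=1$. The identity $1/\rho=2-\rho+(\rho-1)^2/\rho$ and Lemma 1 show that $1/\rho_N$ has mean less than $61/60$. Thus $\operatorname{tr}\mathbf M=\sum_aN/r_N(a)<61/40$. After we remove the eigenvalues $1$ and $1/3$, the others sum to less than $23/120$. For general $d$, the matrix $\mathbf M$ is a Kronecker power. Since $1/9<23/120<1/5$, the claim follows.

For the notch window, $\mathbf M$ is similar to the symmetric matrix with entries

$$(\lambda_a\lambda_{a'})^{-1/2}\sum_bw_bw_{b+a-a'},$$

where $\mathbf w$ is zero outside $\mathcal S$. By (11), these differ from the entries for $\mathbf w=\mathbf 1$ by $O(1/B)$ in two rows and two columns, and by $O(1/B^2)$ elsewhere. The difference has Frobenius norm $O(B^{-1/2})$. By Weyl's inequality, at most $d+1$ eigenvalues exceed $1/5$ for large $N$. The affine functions account for all of them.

Now let $\boldsymbol\zeta=\boldsymbol\alpha+j\boldsymbol\beta$ be admissible, and let $\boldsymbol\alpha_0$ be the projection of $\boldsymbol\alpha$ onto the constants. By (12),

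$$K(\boldsymbol\zeta)\le\tfrac35\|\boldsymbol\zeta\|_w^2+\tfrac{12}5\|\boldsymbol\alpha_0\|_w^2.$$

The vector $\boldsymbol\alpha$ is orthogonal to $(1/\lambda_a)_a$. The squared cosine of the angle between this vector and $\mathbf 1$ is $1/\chi$, where

$$\chi=\frac{\sum_a\lambda_aw_a^2\ \sum_aw_a^2/\lambda_a}{\big(\sum_aw_a^2\big)^2}.$$

Hence $\|\boldsymbol\alpha_0\|_w^2\le(1-1/\chi)\|\boldsymbol\alpha\|_w^2$. For $\mathbf w=\mathbf 1$, we have $\chi<(61/60)^{10}<1.18$. By (11), the bound $\chi<1.18$ also holds for the notch window and large $N$. Part (ii) follows because $\frac35+\frac{12}5(1-1/1.18)<0.98$.

(iii) Let $\Pi$ be the orthogonal projection onto the admissible vectors. Its kernel is spanned over $\mathbb R$ by $(1/\lambda_a)_a$ and the imaginary affine functions. By (11), each $\boldsymbol\phi$ in this kernel satisfies $\lambda_aw_a^2|\phi_a|^2=O(1/B)\|\boldsymbol\phi\|_w^2$ for all $a$. Therefore

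$$\|\boldsymbol\zeta'-\Pi\boldsymbol\zeta'\|_w^2=O(|\mathcal C|/B)\|\boldsymbol\zeta'\|_w^2.$$

Also,

$$K(\boldsymbol\zeta')\le3\|\mathbf w\|_2^2\|\mathbf w\circ\boldsymbol\zeta'\|_1^2=O(|\mathcal C|/B)\|\boldsymbol\zeta'\|_w^2.$$

Since $\sqrt K$ is a seminorm, $K(\Pi\boldsymbol\zeta')$ obeys a bound of the same form. From $\boldsymbol\zeta=\Pi\boldsymbol\zeta'+\Pi\boldsymbol\zeta''$ and (ii), we obtain

$$K(\boldsymbol\zeta)\le99K(\Pi\boldsymbol\zeta')+\tfrac{99}{98}K(\Pi\boldsymbol\zeta'')\le O(|\mathcal C|/B)\|\boldsymbol\zeta'\|_w^2+0.99\|\boldsymbol\zeta''\|_w^2.\qquad∎$$

### C. Proof of Theorem 3

Every member of $\mathcal F$ satisfies (7) with $\boldsymbol\Lambda=\operatorname{diag}(r)/B$. It is thus a critical point and a fixed point of MSP, and (b) holds.

(i) Let $\mathbf x=\mathbf F\mathbf y$. By [1, Lemma 11], the second derivative for the rows $i\ne k$ is

$$4\,\mathbb E\big[2\Re\{x_k^2(x_i^*)^2\}+4|x_ix_k|^2-|x_i|^4-|x_k|^4\big].$$

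It is negative if $\mathbb E|x_ix_k|^2/\mathbb E|x_i|^4<1/3$. This ratio is a product over the $d$ axes. An axis on which the two frequency indices agree contributes $1$.

On an axis where they differ by $m\not\equiv0\pmod N$, the numerator is

$$\frac1{N^2}\sum_{t=0}^{N-1}\big((N-t)^2+t^2\big)e^{2\pi jmt/N}=\frac1{N\sin^2(\pi m/N)}.$$

To see this, note that the cyclic second difference of $(N-t)^2+t^2$ is $4-4N$ at $t=0$ and $4$ elsewhere. The denominator is $(2N^2+1)/(3N)$. Since $N^2\sin^2(\pi/N)\ge27/4$ for $N\ge3$, such an axis contributes less than $2/9$. At least one such axis exists.

(ii) The set $\mathcal F$ is compact. For a unitary $\mathbf A$ near $\mathcal F$, write $|A_{k,a}|^2=(1+x_{k,a})/B$. The real numbers $x_{k,a}$ are small, and they sum to zero along every row and every column. In particular, each $\mathbf x_k=(x_{k,a})_a$ is admissible for $\mathbf w=\mathbf 1$. By (5) and Lemma 3(ii),

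$$B^2\Phi(\mathbf p_k)\le\Phi\big(\sqrt{\mathbf 1+\mathbf x_k}\big)=E+2\sum_ar(a)x_{k,a}-\tfrac12D(\mathbf x_k)+O(\|\mathbf x_k\|^3)\le E+2\sum_ar(a)x_{k,a}.$$

Summing over $k$ gives $\hat g(\mathbf A)\le E/B$.

Equality forces $\mathbf x_k=\mathbf 0$ and $\Phi(\mathbf p_k)=\Phi(|\mathbf p_k|)$ for all $k$. Then every term in (2) is positive, so the ratio of neighboring entries of $\mathbf p_k$ is constant along each axis. Thus $\mathbf A\in\mathcal F$, which proves (a). ∎

### D. Proof of Theorem 4

The formula for $d=2$ follows from (4), since $r_0\sim B^2/4$ and $\eta(N)\to4/3$. It remains to show that $\mathcal T$ is a trap. Throughout, $\mathbf w$ is the notch window, $N$ is large, and array elements are identified with their raster indices.

*Step 1: The second variation.* For $c\in\mathbb Z_n$, put $\mathbf f_0=(\mathbf e_0+\mathbf e_n)/\sqrt2$, and $\mathbf f_c=\mathbf e_c$ if $c\ne0$. Then $\mathbf p_k=n^{-1/2}\sum_ce^{-2\pi jkc/n}\mathbf f_c$ for $k<n$. Reflection symmetry makes $\lambda_c$ a well-defined even function on $\mathbb Z_n$.

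We have $\Psi(\mathbf p_k)=\operatorname{diag}(\lambda)\mathbf p_k/n$ for $k<n$, and $\Psi(\mathbf p_n)=\frac32\mathbf p_n$. Hence (7) holds with

$$n\boldsymbol\Lambda=\operatorname{diag}(\lambda)-\big(\lambda_0-\tfrac32n\big)\mathbf p_n\mathbf p_n^{\mathrm T}.$$

Indeed, the eigenvalues of $\boldsymbol\Lambda$ are $\lambda_c/n$ and $3/2$. By invariance, all points of $\mathcal T$ are critical and satisfy (b).

The orbit $\mathcal T$ is a compact manifold of critical points, so its tangent directions lie in the kernel of $\mathcal H$. They are spanned by the phase shifts of single rows and by the matrices $j\operatorname{diag}(\boldsymbol\ell)$ with $\boldsymbol\ell$ real affine. We will show that $\mathcal H(\mathbf X)<0$ for every other $\mathbf X$. Taylor's theorem in a tubular neighborhood of $\mathcal T$ then gives (a).

For $k<n$, write $\mathbf X\mathbf p_k=\mathbf p_k\circ\boldsymbol\xi_k$. Since $\Re\{\mathbf p_k^{\mathrm H}\mathbf X\mathbf p_k\}=0$, we can decompose $\boldsymbol\xi_k=\boldsymbol\zeta_k+j\boldsymbol\ell_k$, with $\boldsymbol\zeta_k$ admissible and $\boldsymbol\ell_k$ real affine. By subtracting tangent directions, we arrange first that $\sum_k\boldsymbol\ell_k=\mathbf 0$, and then that $\mathbf p_n^{\mathrm T}\mathbf X\mathbf p_n=0$.

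Let $\mathbf v=\mathbf X\mathbf p_n=\sum_cv_c\mathbf f_c$. Then $\sum_{k<n}|\mathbf p_n^{\mathrm T}\mathbf X\mathbf p_k|^2=\|\mathbf v\|_2^2$. Also $Q_{\mathbf p_n}(\mathbf v)\le12\|\mathbf v\|_2^2$, because $|\mathbf p_n^{\mathrm T}\mathbf y|^2\le2$. Equation (8) and Lemma 3(i) give

$$-\frac n2\mathcal H(\mathbf X)\ge\frac1n\sum_{k<n}D(\boldsymbol\zeta_k)-\sum_c\tau_c|v_c|^2,\qquad \tau_c=\lambda_0-\lambda_c+5n. \tag{13}$$

*Step 2: Fourier decomposition over the rows.* For $b\in\mathcal S$, let $\nu(b)=\prod_i(N-b_i)$, and define

$$\mathcal C=\{b\in\mathcal S:\min(\nu(b),\nu(\bar b))<300\}.$$

This set is invariant under reflection, contains the merged corners, and has size $O(1)$. Let $\tilde\lambda_a=(1-C|\mathcal C|/B)\lambda_a$ on $\mathcal C$, and $\tilde\lambda_a=\lambda_a/100$ elsewhere.

For a vector $\boldsymbol\xi$, put $\langle\xi\rangle_c=\xi_c$ for $c\ne0$, and

$$\langle\xi\rangle_0=\frac{\xi_0+\xi_n}2,\qquad\Delta\xi=\frac{\xi_0-\xi_n}2.$$

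Lemma 3(iii) then reads

$$D(\boldsymbol\zeta)\ge\sum_c\tilde\lambda_c|\langle\zeta\rangle_c|^2+\tilde\lambda_0|\Delta\zeta|^2. \tag{14}$$

Expand $\boldsymbol\xi_k=\sum_{q\in\mathbb Z_n}\boldsymbol\xi^qe^{2\pi jkq/n}$. Let $\boldsymbol\zeta^q$ and $\mathbf L^q$ be the corresponding coefficients of $\boldsymbol\zeta_k$ and $j\boldsymbol\ell_k$. Each $\mathbf L^q$ is complex affine, with $\mathbf L^{-q}=-(\mathbf L^q)^*$ and $\mathbf L^0=\mathbf 0$.

The definition of $\boldsymbol\xi_k$ gives $\xi_a^q=[\mathbf X\mathbf f_{a-q}]_a/w_a$. Therefore

$$\langle\xi^q\rangle_c=\mathbf f_c^{\mathrm T}\mathbf X\mathbf f_{c-q},\qquad s_q:=\Delta\xi^q=-v_{-q}^*.$$

Because $\mathbf X$ is skew-Hermitian, $\langle\xi^q\rangle_{c+q}+\langle\xi^{-q}\rangle_c^*=0$. Equivalently,

$$\langle\zeta^q\rangle_{c+q}+\langle\zeta^{-q}\rangle_c^*=-m_c^q,\qquad m_c^q:=\langle L^q\rangle_{c+q}-\langle L^q\rangle_c. \tag{15}$$

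We use the inequality

$$\alpha|x|^2+\beta|y|^2\ge\frac{\alpha\beta}{\alpha+\beta}|x\pm y|^2\qquad(\alpha,\beta>0). \tag{16}$$

Insert (14) into (13) and apply Parseval's identity. Then apply (16) to the pairs in (15), in which each quantity $\langle\zeta^q\rangle_c$ occurs twice. With $\sigma_q=\Delta L^q$, this gives $-\frac n2\mathcal H(\mathbf X)\ge\sum_q(S_q+R_q)$, where

$$S_q=\frac12\sum_c\frac{\tilde\lambda_c\tilde\lambda_{c+q}}{\tilde\lambda_c+\tilde\lambda_{c+q}}|m_c^q|^2,\qquad R_q=\tilde\lambda_0|s_q-\sigma_q|^2-\tau_q|s_q|^2.$$

Note that $\tilde\lambda_0-\tau_q=\lambda_q-O(B)>0$ for all $q$. In particular, $S_0=0$ and $R_0=(\tilde\lambda_0-\tau_0)|s_0|^2\ge0$.

*Step 3: Each $S_q+R_q$ is nonnegative.* Fix $q\ne0$, and let $b\in\mathcal S$ have raster index $q$. Write $\sigma=\sigma_q$ and $\kappa=r(b)/r_0\in[1,(3/2)^d]$. Minimizing over $s_q$ and using (11), we get

$$R_q\ge-\frac{\tilde\lambda_0\tau_q}{\tilde\lambda_0-\tau_q}|\sigma|^2=-r_0\Big(\frac{\sqrt2(\sqrt2-\kappa)}\kappa+O(1/B)\Big)|\sigma|^2. \tag{17}$$

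Write $L_a^q=u\cdot a+\text{const}$, with $a$ in array coordinates, and put $z=u\cdot b$. Then $u\cdot\bar0=-2\sigma$. There are three disjoint groups of terms in $S_q$:

- The two indices $c=0$ and $c=-q$ give $m_c^q=z+\sigma$.
- The $\nu(b)-2$ pairs $(a,a+b)$ in $\mathcal S$ that avoid the merged corners give $m_c^q=z$.
- The $\nu(\bar b)-2$ pairs $(a,a-\bar b)$ in $\mathcal S$ that avoid them give $m_c^q=z+2\sigma$.

The coefficient of every $|m_c^q|^2$ in $S_q$ is at least $r_0/500$.

Suppose first that $b\notin\mathcal C$. The last two groups give

$$S_q\ge\frac{298\,r_0}{500}\big(|z|^2+|z+2\sigma|^2\big)\ge r_0|\sigma|^2.$$

The bracket in (17) is at most $2-\sqrt2+O(1/B)$, so $S_q+R_q\ge r_0|\sigma|^2/3$.

Suppose next that $b\in\mathcal C$. Then all coordinates of $b$, or all coordinates of $\bar b$, are less than $300$. Hence one of the last two groups has at least $B/2$ members. Its common value differs from $z+\sigma$ by $\pm\sigma$. Applying (16) to this group and the first group gives

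$$S_q\ge\big(1-O(1/B)\big)\frac{\tilde\lambda_0\tilde\lambda_q}{\tilde\lambda_0+\tilde\lambda_q}|\sigma|^2\ge r_0\Big(\frac{\sqrt2\,\kappa}{\sqrt2+\kappa}-O(1/B)\Big)|\sigma|^2.$$

Adding (17), we obtain

$$S_q+R_q\ge r_0\Big(\frac{2\sqrt2\,(\kappa^2-1)}{\kappa(\kappa+\sqrt2)}-O(1/B)\Big)|\sigma|^2. \tag{18}$$

The element $b$ is within bounded distance of a merged corner but differs from it. Some coordinate of $b$ therefore lies in $\{1,\dots,N-2\}$, and Lemma 1 gives

$$\kappa\ge1+\frac{2(N-2)}{N(N+1)}\ge1+\frac1N.$$

Since $B\ge N^2$, the bracket in (18) is positive for large $N$. In both cases, $S_q+R_q$ is at least a positive multiple of $|\sigma_q|^2$. Hence $\mathcal H(\mathbf X)\le0$.

*Step 4: The equality case.* Suppose that $\mathcal H(\mathbf X)=0$. Then all $\sigma_q$ vanish. The formulas for $S_q$ and $R_q$ now force $s_q=0$ and $m_c^q=0$ for all $q$ and $c$. Thus $\mathbf v=\mathbf 0$, and (13) with Lemma 3(ii) gives $\boldsymbol\zeta_k=\mathbf 0$ for all $k$.

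Fix $q\ne0$, and regard $L=\mathbf L^q$ as a function of the raster index. Since $\sigma_q=0$, we have $L_0=L_n$. Since $m_c^q=0$ for all $c$, the function $L$ has period $h=\gcd(q,n)\le n/2$.

The increment $L_i-L_{i-1}$, for $1\le i\le n$, equals $u_1$ whenever $N\nmid i$. If $N\mid i$, then one of $i\pm h$ lies in $\{1,\dots,n\}$. It is not divisible by $N$, because $h$ divides $N^d-1$. By periodicity, all increments equal $u_1$. The condition $L_0=L_n$ then shows that $L$ is constant.

Every $\boldsymbol\xi_k$ is therefore an imaginary constant, and $\mathbf X\mathbf p_n=\mathbf 0$. So $\mathbf X$ only shifts the phases of the rows, and it is tangent to $\mathcal T$. ∎
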